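\documentclass[amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent\emph{Proof. }}
\newcommand{\fin}{\hfill$\square$\medskip}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\NOR}{\mathrm{NOR}}

\begin{document}

\title{Computation on Trees and Stretched-Exponential Cycles in the Evolutionary Prisoner's Dilemma on Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the deterministic prisoner's dilemma of Nowak and May, with temptation $1<T<2$, on sparse random graphs of $N$ sites. Each agent initially cooperates with probability $0<p<1$. We prove that the game simulates any finite one-dimensional cellular automaton, with constant overhead, on suitable trees of bounded connectivity. It also does so on the Bethe lattice of connectivity $\alpha\ge10^4$, where prediction is PSPACE-complete. These machines arise spontaneously. On Poissonian graphs, for every mean connectivity, every $T$ and every $p$, there is $c>0$ such that with high probability the density of cooperators needs at least $N^c$ steps to become periodic, and its period is at least $\exp(N^c)$. The same holds for fixed connectivity if $\alpha$ is large in terms of $p$ and $T$, or if $\alpha\ge10^4$ and $p$ is small enough. In these two cases we also prove upper bounds of the same form. Finally, a Poissonian graph has asymptotically $(\ln N/\ln\ln N)^2/2\pi^2$ transitions as $T$ varies.
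\end{abstract}

\maketitle

\section{Introduction}

How much complexity can arise when selfish individuals merely copy their most successful neighbors? This question has accompanied the study of cooperation for decades \cite{Axelrod,Szabo}. Its usual setting is the Prisoner's Dilemma. Two cooperators earn $R$ each and two defectors earn $P$ each, while a defector facing a cooperator earns $T$ and leaves her with $S$. As $T>R>P\ge S$, defection is never the worse reply, although both players prefer mutual cooperation to mutual defection.

Nowak and May \cite{Nowak} placed the players on a square lattice and found that imitation produces intricate, ever-changing patterns. Dur\'an and Mulet \cite{DM} asked what is left of this on random graphs, which locally look like trees. For fixed connectivity $\alpha$ they reported stationary regimes at $T<\alpha/(\alpha-1)$ and at $T>3/2$, with a non-stationary regime in between when $\alpha\ge5$. They also counted the temptations at which the density of cooperators jumps. For Poissonian connectivities they concluded, from simulations and heuristic arguments, that the system is non-stationary for all parameters. They also argued that its transitions multiply with the size of the graph until the density becomes continuous in $T$.

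The rigorous results closest to these questions concern specially built systems. Grim \cite{Grim} proved undecidability for a planar version with many strategies. Epperlein and \v{S}v\'igler \cite{ES} constructed graphs with orbits of any period and, for suitable payoffs, trees with arbitrarily long periods. Chatterjee, Ibsen-Jensen, Jecker and Svoboda \cite{CIJS} proved PSPACE-hardness on subgraphs of the grid. On random graphs the evidence points to simpler behavior. Segovia-Martin \cite{SM} found numerically that at high temptation the surviving cooperators mostly form static stars. Best response, a related rule, is a symmetric threshold dynamics with period at most two \cite{GO}, and Chellig, Durbac and Fountoulakis \cite{CDF} proved that it rapidly reaches unanimity on sufficiently dense random graphs.

In this work we show that imitation behaves very differently, on a typical graph and from a typical initial condition. We first prove that the game needs no loops to compute (Theorem~\ref{th:univ}). We then show that a random graph contains many working machines of logarithmic size, whose signals do not cancel. For Poissonian graphs this proves the non-stationarity asserted in \cite{DM}, for all parameters and in a strong form: the period of the density is divisible by \emph{every} integer up to a power of $N$ (Theorem~\ref{th:poisson}). For fixed connectivity, with $\alpha$ large in terms of $p$ and $T$, or with $\alpha\ge10^4$ and $p$ very small, the period is a stretched exponential and the transient is polynomial (Theorem~\ref{th:fixed}). This covers parts of both regimes described as stationary in \cite{DM}. Lastly, we count the transitions of a Poissonian graph, and show that continuity in $T$ fails for almost all mean connectivities below one (Theorem~\ref{th:trans}).

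Two ideas are borrowed from disordered systems. Slow relaxation caused by rare regions goes back to the work of Griffiths \cite{Griffiths}, and long cycles built from independent components are familiar from Kauffman networks \cite{FK}.

Section II defines the model. Sections III and IV treat fixed and fluctuating connectivities, and Section V contains the conclusions. The machines are built in the Appendix.

\section{Model}

Each site $i$ of a graph holds a cooperator ($\theta_i=1$) or a defector ($\theta_i=0$). As in \cite{Nowak,DM}, the reward is 1, the punishment and the sucker's payoff are 0, and $1<T<2$ throughout. An agent with $s_i$ cooperating neighbors therefore earns
\begin{equation}
\label{eq:payoff}
g_i=\begin{cases}s_i&\text{if }\theta_i=1,\\ Ts_i&\text{if }\theta_i=0.\end{cases}
\end{equation}
At each step all agents adopt the strategy of the best earner among themselves and their neighbors. If both strategies attain the maximum, the agent keeps her own. No result depends on this convention.

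We use two random graphs on $N$ sites. The first is the uniform $\alpha$-regular graph, whose local limit is the infinite $\alpha$-regular tree, or Bethe lattice. The second is the Poissonian graph, in which each pair is linked independently with probability $\alpha/N$. Initially the agents cooperate independently with probability $p\in(0,1)$. The parameters $\alpha,p,T$ are fixed, and constants may depend on them. ``With high probability'' (w.h.p.) means with probability tending to one as $N\to\infty$, over both the graph and the initial condition.

Let $n_c(t)$ be the number of cooperators and $\rho_c(t)=n_c(t)/N$ their density. This sequence is eventually periodic. We write $\Pi$ for its least eventual period, and $t_0$ for the first time from which it is periodic. A stationary density means $\Pi=1$.

We write $Z^r$ for the set of sites within distance $r$ of a set $Z$. Call $Z$ \emph{closed} if it contains every path of length at most three with both ends in $Z$, and every triangle that meets $Z$. Intersections of closed sets are closed, so every set $W$ has a smallest closed superset $\cl(W)$.

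\begin{lemma}
\label{lem:conf}
If $Z$ is closed and at some time all cooperators lie in $Z^1$, then this holds at all later times.
\end{lemma}

\pf Since $Z$ is closed, a site of $Z^1\setminus Z$ has exactly one neighbor in $Z^1$. A cooperator adjacent to a site $v\notin Z^1$ thus earns at most 1, while $v$ earns at least $T$. So $v$ keeps defecting. \fin

\section{Fixed connectivity lattices}

\subsection{Computation on trees}

Every subtree of the Bethe lattice is closed, so a finite colony of cooperators never spreads. It can nevertheless have a very rich internal dynamics.

A \emph{cellular automaton} $\Phi$ acts on words $w\in\Sigma^m$, over a finite alphabet $\Sigma$, through a nearest-neighbor rule $\Sigma^3\to\Sigma$. The boundary cells $0$ and $m+1$ hold a fixed letter. Some letters are declared \emph{marked}, and $o_w(j)$ is the number of marked letters in $\Phi^j(w)$.

\begin{theorem}
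\label{th:univ}
Fix $1<T<2$, an integer $\alpha\ge10^4$ and a cellular automaton $\Phi$. There are constants $\tau$ and $C$ with the following property. For every $m$ there is a subtree $U$ of the Bethe lattice with at most $Cm$ sites, and for every $w\in\Sigma^m$ there is an initial configuration, such that:
\begin{enumerate}
\item[(i)] All cooperators stay in $U$ forever.
\item[(ii)] At time $j\tau$ a fixed set of sites spells $\Phi^j(w)$ in a binary code, in which one bit of each letter says whether it is marked. Each of these sites changes strategy at most once between consecutive multiples of $\tau$.
\item[(iii)] The number $n_w(t)$ of cooperators satisfies $n_w(j\tau)=A+o_w(j)$, with $A$ independent of $w$ and $j$.
\end{enumerate}
Statements (ii) and (iii) also hold for the game on a finite tree $F$ with at most $Cm$ sites and connectivities at most $10^4$. Moreover:
\begin{enumerate}
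\item[(iv)] $F$ has a leaf $\ell$ such that, if $\ell$ is linked to a new site $x$ and $x$ to one site of any other graph, then the evolution in $F$ is unchanged and the evolution outside $F$ does not depend on $w$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. It follows that, for fixed $T$ and $\alpha\ge10^4$, the following problem is PSPACE-complete: given a finite subtree of the Bethe lattice and a set of initial cooperators in it, decide whether a given site ever cooperates. Indeed, Lemma~\ref{lem:conf} allows a simulation in polynomial space. Conversely, some Turing machine decides a PSPACE-complete language in linear space \cite{GJ}. We regard it as a cellular automaton that marks cell 1 upon acceptance, and apply the construction, which takes polynomial time.

From now on $\Phi$ is one particular automaton, the \emph{counter}. It describes a Turing machine on $m\ge3$ cells whose head shuttles between the two ends. The $m-2$ inner cells hold, on two tracks, a binary number $1\le q<2^{m-2}$ and a count that starts at zero. Going right, the head adds one to the count and compares the result with $q$. If they are equal, it clears the count on its way back and marks cell 1 for one step. An optional flag makes it halt there instead, leaving the mark. Every round trip takes $2(m-1)$ steps. We use three kinds of words:
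\begin{itemize}
\item a blank word, for which $o\equiv0$;
\item the word $w_q$ without the flag, for which $o(j)=1$ once every $2(m-1)q$ steps and $o(j)=0$ otherwise;
\item the word $w_*$ with the flag and the largest $q$, for which $o(j)=0$ when $j<2^{m-2}$ and $o(j)=1$ for all large $j$.
\end{itemize}

\subsection{Periods and transients}

\begin{theorem}
\label{th:fixed}
Let $1<T<2$, $0<p<1$ and $\alpha\ge10^4$. Assume that either (a) $p\le\alpha^{-20000}$, or (b) $\alpha$ is sufficiently large in terms of $p$ and $T$. There are $c,C>0$ such that, on the random $\alpha$-regular graph, w.h.p.\ every positive integer up to $N^c$ divides $\Pi$, and
\begin{equation}
\exp(N^c)\le\Pi\le\exp(N^{1-c}),\qquad N^c\le t_0\le N^C .
\end{equation}
\end{theorem}

We first show that the signals of many machines cannot cancel. Next we show that the graph splits into small independent regions. Finally we find the machines among these regions.

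Let $\xi_1,\dots,\xi_X$ be independent complex random variables, each of which takes two distinct values with probability at least $\kappa$ apiece. Then
\begin{equation}
\label{eq:anti}
\sup_z\Pr(\xi_1+\dots+\xi_X=z)\le(2\kappa X)^{-1/2}.
\end{equation}
This is a simple form of the Kolmogorov--Rogozin inequality \cite{Rogozin}. To see it, generate each $\xi_i$ so that with probability $2\kappa$ it is a fair coin between the two values. Given the set of coins, of size $Y$, and all the other variables, the probability is at most $(Y+1)^{-1/2}$. Now use Jensen's inequality and $\mathrm{E}\,(Y+1)^{-1}\le(2\kappa X)^{-1}$.

\begin{lemma}
\label{lem:bank}
Let $m=\lfloor c_1\ln N\rfloor$ with $c_1>0$. Suppose that some partial information $\mathcal F$ about the system determines an integer $X$ and an eventually periodic sequence $n_0(t)$. Suppose that, given $\mathcal F$, the words $w^{(1)},\dots,w^{(X)}$ are independent and take each value in $\Sigma^m$ with probability at least $N^{-0.01}$. If w.h.p.\ $X\ge N^{0.9}$ and
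\begin{equation}
\label{eq:sum}
n_c(t)=n_0(t)+\sum_{i=1}^X n_{w^{(i)}}(t)\quad\text{for all }t,
\end{equation}
then for some $c>0$, w.h.p., every positive integer up to $N^c$ divides $\Pi$, $\Pi\ge\exp(N^c)$ and $t_0\ge N^c$.
\end{lemma}

\pf Choose $0<c<0.4$ so that $j_0=\lceil N^c\rceil<2^{m-2}$ for large $N$. For an eventually periodic sequence $f$, let $f^\infty$ be the periodic sequence with which it eventually agrees. Define the linear functionals
\begin{equation}
L_q f=\lim_{J\to\infty}\frac1J\sum_{j<J}e^{2\pi\mathrm{i}j/q}f(j\tau),\qquad
L_*f=f(j_0\tau)-f^\infty(j_0\tau).
\end{equation}
If $L_qn_c\ne0$, then $q$ divides $\Pi$. If $L_*n_c\ne0$, then $t_0>j_0$.

By Theorem~\ref{th:univ}(iii), $L_qn_w$ takes different values at the blank word and at $w_q$, for each $q\le N^c$. Likewise $L_*n_w$ takes different values at the blank word and at $w_*$. When $X\ge N^{0.9}$, equation (\ref{eq:anti}) shows that each functional vanishes on the right side of (\ref{eq:sum}) with conditional probability at most $N^{-0.44}$. So w.h.p.\ none of them vanishes. Finally, $\mathrm{lcm}(1,\dots,Q)\ge2^Q$ for $Q\ge7$ \cite{Nair}, which gives the bound on $\Pi$ after decreasing $c$. \fin

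We use two standard first-moment properties of the random regular graph \cite{Bollobas}. W.h.p.\ every set of $k\le\ln^2N$ sites spans at most $5k/4$ links. Also, w.h.p.\ the ball of radius $\lfloor0.01\log_\alpha N\rfloor$ induces a tree around all but $o(N)$ sites. Fix a graph with both properties.

The \emph{clusters} of a set are its components when sites at distance at most four are regarded as connected. Put $\delta=\alpha^{-20000}$ and $k_0=\lceil10^{-3}\log_\alpha N\rceil$.

\begin{lemma}
\label{lem:clusters}
Let $W$ be a random set of sites such that
\begin{equation}
\label{eq:sparse}
\Pr(S\subset W)\le\delta^{|S|}\quad\text{whenever }|S|\le(\ln N)^{3/2}.
\end{equation}
With probability $1-O(N^{-2})$ all clusters of $\cl(W)$ have at most $k_0$ sites. For $k\le k_0$, a given site lies in a cluster of $k$ sites with probability at most $\alpha^{-3000k}$.
\end{lemma}

\pf Build $\cl(W)$ from the empty set. Each step adds either a site of $W$, or the one or two interior sites of a path or triangle whose ends are present and whose interior is absent. A step of the second kind adds at least one more link than it adds sites, all within one cluster.

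Consider a cluster of $k\le\ln^2N$ sites, at any stage, built by $u$ steps of the first kind and $j$ of the second. Then $k\le u+2j$ and $k-u+j\le5k/4$, so $u\ge k/6$.

At most $(e\alpha^4)^k$ possible clusters of size $k$ contain a given site. For $k\le(\ln N)^{3/2}$, the probability that one of them has at least a sixth of its sites in $W$ is therefore at most
\begin{equation}
\label{eq:heavy}
(2e\alpha^4\delta^{1/6})^k\le\alpha^{-3000k}.
\end{equation}
This proves the second assertion. For the first we use the intermediate-size argument of Aizenman and Lebowitz \cite{AL}. A step merges at most $2\alpha^4$ clusters, so the first cluster to exceed $k_0$ sites has at most $2\alpha^4k_0+2$. Summing (\ref{eq:heavy}) over these sizes and over all sites gives $O(N^{-2})$. \fin

\noindent\emph{Proof of Theorem~\ref{th:fixed}.}
In case (a), let $W$ be the set of initial cooperators. Then (\ref{eq:sparse}) holds, and all cooperators at time 1 lie in $W^1$.

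In case (b), fix $\eta>0$ with $T(p-\eta)>p+\eta$ and $p+\eta<1$. Let $W$ be the set of sites with $|s_i-p\alpha|>\eta\alpha$ at time 0. For large $\alpha$, a site outside $W$ has at least two defecting neighbors. A defector outside $W$ earns more than any cooperator outside $W$. So again all cooperators at time 1 lie in $W^1$.

To check (\ref{eq:sparse}) in this case, call a site \emph{shared} if it has at least two neighbors in $S$. Let $e_0$ count the links inside $S$, and $e_1$ the links from $S$ to shared sites outside $S$. There are at most $e_1/2$ such sites, so
\[
e_0+e_1\le\tfrac54\left(|S|+e_1/2\right),\qquad\text{whence}\qquad 2e_0+e_1\le\tfrac{10}3|S|.
\]
Thus at least half of the sites of $S$ have at most six shared neighbors. Their sets of unshared neighbors are disjoint. If such a site is in $W$, the number of its unshared cooperating neighbors deviates from its mean by more than $\eta\alpha/2$. Hoeffding's inequality \cite{BLM} gives
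\[
\Pr(S\subset W)\le\big(2e^{-\eta^2\alpha/2}\big)^{|S|/2}\le\delta^{|S|}
\]
for large $\alpha$. The same bound holds if we condition on the strategies in a set containing at most one neighbor of each site of $S$, since we then discard seven neighbors instead of six.

\medskip\noindent\emph{Upper bounds.}
By Lemma~\ref{lem:conf}, from time 1 on all cooperators lie in the sets $Q^1$, where $Q$ ranges over the clusters of $\cl(W)$. These sets are at mutual distance at least three. An update depends only on sites within distance two, so they evolve independently. Each has at most $2^{(\alpha+1)|Q|}$ states, which w.h.p.\ is $N^{O(1)}$ by Lemma~\ref{lem:clusters}. This bounds $t_0$.

The clusters with $|Q|\le(\log_2N)/(2\alpha+2)$ have periods at most $\sqrt N$, and these all divide $\lceil\sqrt N\rceil!$. By Lemma~\ref{lem:clusters} and Markov's inequality, w.h.p.\ at most $N^{1-c'}$ clusters are larger, for some $c'>0$. Each multiplies the period by at most $N^{O(1)}$. This bounds $\Pi$.

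\medskip\noindent\emph{Lower bounds.}
Take $U$ from Theorem~\ref{th:univ} for the counter, with $m=\lfloor c_1\ln N\rfloor$ and $c_1$ small. Put $r=4k_0+6$. A greedy choice gives $N^{0.97}$ disjoint tree-like balls of radius $\lfloor0.01\log_\alpha N\rfloor$. In each we fix a copy of $U^{r+1}$. Call a copy \emph{good} if at time 0:
\begin{enumerate}
\item[(1)] the configuration on $U$ is the one assigned to some word;
\item[(2)] all of $U^6\setminus U$ defects;
\item[(3)] the closure of $W\cap(U^r\setminus U^5)$ does not meet $U^5$.
\end{enumerate}
Different copies are good independently, and (2) and (3) do not involve the strategies on $U$.

Condition on (2). For each site $b$ at distance four from $U$, consider the part of $W\cap(U^r\setminus U^5)$ that descends from $b$. These parts are independent, and each satisfies (\ref{eq:sparse}). The closure of each stays in its own branch. By Lemma~\ref{lem:clusters}, it contains $b$ or a child of $b$ with probability at most $\alpha\sum_{k\ge1}\alpha^{-3000k}+o(1)\le1/2$. If this happens for no $b$, the closures are at mutual distance at least six. Their union is then closed, and (3) holds.

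A copy is therefore good with probability at least $\min(p,1-p)^{|U^6|}\,2^{-|U^4|}$. This exceeds $N^{-0.01}$ when $c_1$ is small, so w.h.p.\ there are $X\ge N^{0.9}$ good copies.

It remains to see that good copies are never disturbed. Assume that all clusters of $\cl(W)$ have at most $k_0$ sites. For a good copy, put $Z=\cl(W\setminus U^5)\subset\cl(W)$. A cluster of $Z$ meeting $U^5$ would lie in $U^r$. It would also lie in the closure of its own part of $W\setminus U^5$, contradicting (3). So $Z$ avoids $U^5$, and $Z\cup U$ is closed.

At time 1 the sites of $U^5\setminus U^1$ defect, by (2). The cooperators outside $U^5$ lie in $Z^1$, by the argument that placed them in $W^1$. (For a site at distance six from $U$ in case (b), note that its parent defects, and that one of its two defecting neighbors is a child.) By Lemma~\ref{lem:conf}, the shell $U^4\setminus U^1$ defects forever.

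Hence $U$ evolves as on the Bethe lattice, and the rest of the graph evolves as if $U$ held only defectors. This is (\ref{eq:sum}), where $n_0$ counts cooperators in the run with the sets $U$ of all good copies filled with defectors. Let $\mathcal F$ consist of the graph, the list of good copies, and the initial strategies outside their sets $U$. Given $\mathcal F$, the words are independent and each value has probability at least $\min(p,1-p)^{|U|}$. Lemma~\ref{lem:bank} applies. \fin

\section{Fluctuating connectivity lattices}

\subsection{Periods and transients}

When connectivities fluctuate, Theorem~\ref{th:univ}(iv) protects a machine whatever happens around it. No restriction on the parameters is then needed.

\begin{theorem}
\label{th:poisson}
For every $\alpha>0$, $1<T<2$ and $0<p<1$ there are $c,C>0$ such that the following hold on the Poissonian graph.
\begin{enumerate}
\item[(a)] W.h.p.\ every positive integer up to $N^c$ divides $\Pi$, $\Pi\ge\exp(N^c)$ and $t_0\ge N^c$.
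\item[(b)] For each fixed $q\ge2$, w.h.p.\ at least $q^{-C}N$ agents have an eventual least period divisible by $q$.
\item[(c)] For each fixed $t\ge2$, w.h.p.\ at least $t^{-C}N$ agents defect up to time $t$ and yet cooperate forever from some later time on.
\end{enumerate}
If $\alpha>1$, all three statements also hold for the giant component alone.
\end{theorem}

By (c), relaxation in the thermodynamic limit is never faster than a power law.

\medskip
\pf Split the sites into two sets $V_1,V_2$ of sizes proportional to $N$. If $\alpha\le1$, put $\Gamma=V_1$. If $\alpha>1$, take $V_1$ so large that the graph it induces is supercritical, and let $\Gamma$ be its largest component. W.h.p.\ $|\Gamma|\ge\gamma N$ for a constant $\gamma>0$, and for $\alpha>1$ the set $\Gamma$ lies in the giant component \cite{Bollobas}. Condition on the links inside $V_1$.

Take $F$ from Theorem~\ref{th:univ} for the counter on $m\le c_1\ln N$ cells. Let $F^+$ be $F$ with the extra site $x$, and let $f=O(m)$ be its size. Let $Y$ count the induced copies of $F^+$ in $V_2$ whose only link to the rest of the graph goes from $x$ to $\Gamma$. At most $10^{4f}$ automorphisms of $F^+$ fix $x$, so
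\begin{equation}
\mathrm{E}\,Y\ge\frac{(|V_2|/2)^f}{10^{4f}}\Big(\frac\alpha N\Big)^{f-1}\gamma\alpha\Big(1-\frac\alpha N\Big)^{fN}\ge Ne^{-O(m)}.
\end{equation}
These copies are components of the graph on $V_2$, so changing one link changes $Y$ by at most two. The Efron--Stein inequality \cite{BLM} gives $\mathrm{Var}\,Y\le2\alpha N$. For small $c_1$ we obtain $Y\ge Ne^{-O(m)}$ w.h.p.

Each copy of $F$ independently starts in the configuration of any given word with probability at least $\min(p,1-p)^f=e^{-O(m)}$. For (b), take the word $w_q$ with $m=\lceil\log_2q\rceil+3$. For (c), take $w_*$ with $m=\lceil\log_2t\rceil+3$. By Theorem~\ref{th:univ}(ii) and (iv), the site holding the mark of cell 1 has the required behavior.

For (a), take $m=\lfloor c_1\ln N\rfloor$. W.h.p.\ at least $N^{0.9}$ copies start in the configuration of some word. Let $\mathcal F$ consist of the graph, the list of these copies of $F$, and all initial strategies outside them. Theorem~\ref{th:univ}(iv) gives (\ref{eq:sum}), both for the whole graph and, if $\alpha>1$, for the giant component. Lemma~\ref{lem:bank} applies. \fin

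\subsection{Transitions}

Fix the graph and the initial condition, and let $\bar\rho_c(T)$ be the long-time average of $\rho_c(t)$. It is a step function of $T$. A \emph{transition} is a point of $(1,2)$ at which its left and right limits differ.

\begin{theorem}
\label{th:trans}
Let $0<p<1$.
\begin{enumerate}
\item[(a)] For every $\alpha>0$, the number of transitions of the Poissonian graph is w.h.p.
\begin{equation}
\Big(\frac1{2\pi^2}+o(1)\Big)\Big(\frac{\ln N}{\ln\ln N}\Big)^2 .
\end{equation}
\item[(b)] For $\alpha<1$, $\bar\rho_c(T)$ converges in probability as $N\to\infty$. For all but countably many such $\alpha$, the limit is discontinuous at every rational $T\in(1,2)$ and continuous at every irrational one.
\end{enumerate}
\end{theorem}

\pf The runs just below and just above a temptation agree until some agent compares a cooperator and a defector with equal positive payoffs. The temptation is then a reduced fraction $a/b$ with $2\le b<a<2b$. The two agents are within distance two, and have at least $a$ and $b$ cooperating neighbors respectively.

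Let $H_{a,b}$ be the tree with two adjacent sites $u$ and $v$, carrying $a$ and $b-1$ leaves respectively. Start with $v$ as the only defector. If $T<a/b$, then $v$ turns to cooperation and its leaves to defection, which is a fixed point with $a+2$ cooperators. If $T>a/b$, everybody defects after two steps.

(a) Put $\Lambda=\ln N/\ln\ln N$ and fix $0<\varepsilon<1$. The expected number of pairs within distance two whose connectivities sum to at least $k$ is at most $N(\alpha+\alpha^2)(2\alpha)^{k-2}/(k-2)!$. This tends to zero for $k=\lceil(1+\varepsilon)\Lambda\rceil$. So w.h.p.\ every transition has $a+b\le(1+\varepsilon)\Lambda$.

Conversely, let $a+b\le(1-\varepsilon)\Lambda$, and let $X$ count the components isomorphic to $H_{a,b}$. With $k=a+b+1$,
\[
\mathrm{E}\,X=\frac{Ne^{O(k)}}{a!\,(b-1)!}\ge N^{\varepsilon-o(1)},\qquad
\mathrm{E}\,X(X-1)\le(\mathrm{E}\,X)^2\Big(1-\frac\alpha N\Big)^{-k^2}.
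\]
By Chebyshev's inequality, $X\ge N^{\varepsilon/2}$ except with probability $N^{-\varepsilon+o(1)}$. Given the graph, these components contribute independently to the jump of $N\bar\rho_c$ at $a/b$. The contributions $0$ and $-(a+2)$ each have probability $N^{-o(1)}$. By (\ref{eq:anti}), the total jump vanishes with probability at most $N^{-\varepsilon/5}$. So w.h.p.\ all these fractions are transitions.

The triangle $b<a<2b$, $a+b\le\Lambda$ has area $\Lambda^2/12$, and coprime pairs have density $6/\pi^2$. This proves (a).

(b) For $\alpha<1$ the standard counts of tree components \cite{Bollobas} give the limit
\begin{equation}
\label{eq:series}
\sum_{\text{trees }H}\frac{\alpha^{|H|-1}e^{-\alpha|H|}}{\mathrm{aut}(H)}\,\nu_H(T).
\end{equation}
Here $\nu_H(T)\le|H|$ is the expected long-time average number of cooperators on $H$. The series converges uniformly in $T$, so it is continuous at irrational points. Its jump $J(\alpha)$ at $a/b$ is analytic in $\alpha$ near $[0,1)$, because there $|\alpha e^{-\alpha}|<1/e$. It suffices to show that $J$ is not identically zero.

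A tie at $a/b$ needs a tree of at least $a+b+1$ sites. With exactly this many there are two possibilities, and in both $v$ is the only defector. One is $H_{a,b}$. The other is a path $u,y,v$ with $a-1$ leaves at $u$ and $b-1$ leaves at $v$.

The second tree contributes no jump. On either side of $a/b$, the final cooperators are $u$, its leaves and $y$: if $y$ is lost, it is regained because $a-1\ge2>T$.

On $H_{a,b}$ the tied configuration has no predecessor. Indeed, a leaf attached to a defector defects at the next step, so in a predecessor both $u$ and $v$ cooperate. Then $v$ must have copied one of its own leaves, and that leaf would still defect. Therefore
\[
J(\alpha)=-\frac{(a+2)\,p^{a+b}(1-p)}{a!\,(b-1)!}\,\alpha^{a+b}+O(\alpha^{a+b+1}),
\]
which is not identically zero. \fin

\section{Conclusions}

The absence of loops does not make the spatial prisoner's dilemma simple. For every $1<T<2$ the game performs arbitrary space-bounded computations on suitable trees, and a random initial condition on a Poissonian graph starts many of them. Large Poissonian graphs therefore have no stationary regime, as Dur\'an and Mulet asserted, and their cycles are at least stretched-exponentially long. Under the assumptions of Theorem~\ref{th:fixed} the same is true at fixed connectivity, where the stretched-exponential form is also an upper bound.

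The machines are rare, and our constants are far too small to be seen in simulations. We have not shown that $\rho_c(t)$ keeps oscillating with an amplitude of order one as $N\to\infty$. That question remains open, as does the behavior at small fixed connectivity, including the difference between $\alpha=4$ and $\alpha=5$ observed in \cite{DM}.

\appendix*

\section{Building the machines}

We prove Theorem~\ref{th:univ} in four steps. We simulate the automaton by a tree-shaped circuit that follows a periodic program. We realize the circuit in the game, using artificial time-dependent additions to the payoffs. We then generate the time dependence with simpler circuits. Finally we replace the remaining constant additions by cooperators.

\subsection{Circuits}

A \emph{circuit} is a finite tree with connectivities at most three, in which every link joins a \emph{register} to a \emph{gate}. Each register holds a bit. An \emph{instruction} selects some \emph{active} gates, no two with a common neighbor, and some \emph{listening} registers, each adjacent to an active gate. A listening register receives the NOR of the other neighbors of its active gate. All other registers keep their bits.

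Say that two registers are \emph{joined} if they share a gate of connectivity two. Either of them can then receive the negation of the other. Take a path of joined registers, the \emph{bus}, and join a further register, a \emph{pocket}, to every second one. Any two pockets are an even number of joins apart. So a bit can be copied from one pocket to another without changing any other pocket.

Give each cell $0,\dots,m+1$ a stretch of the bus of the same constant even length. Attach one of its pockets, $a$, to a gate with two further registers $b,c$. Two other pockets permanently hold 0 and 1. If $x,y$ are bits stored in pockets other than $a$, the sequence
\begin{align*}
&a\leftarrow1,&&c\leftarrow\NOR(a,b)=0,\\
&a\leftarrow x,&&b\leftarrow\NOR(a,c)=\neg x,\\
&a\leftarrow y,&&c\leftarrow\NOR(a,b)=x\wedge\neg y,\\
&a\leftarrow1,&&b\leftarrow\NOR(a,c)=0,\qquad a\leftarrow\NOR(b,c)=\neg x\vee y
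\end{align*}
computes implication. Implication and the constant 0 generate all Boolean functions.

Each cell stores its letter in $|\Sigma|+1$ \emph{code pockets}. Exactly one of the first $|\Sigma|$ holds a 1, and the last says whether the letter is marked. The program has three parts.
\begin{enumerate}
\item For $e=0,1,2$ in turn, the cells $1\le i\le m$ with $i\equiv e\pmod3$ compute their new letters into spare pockets. Cell $i$ uses only the stretches $i-1,i,i+1$, so these cells work in parallel.
\item These new letters are copied into the code pockets.
\item Each cell clears $b$, $c$, $a$ and its spare pockets, and sends the constant 0 along its stretch.
\end{enumerate}
At the end, all registers other than the code pockets hold bits that do not depend on the data. We start them with these bits.

The number $r\ge2$ of instructions does not depend on $m$. Every active gate has exactly one listener, so executing an instruction twice has the same effect as executing it once. We execute each one twice, at times $2j$ and $2j+1$, and repeat the program with period $\tau=2r$. Statements (ii) and (iii) then hold for the bits of the circuit.

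\subsection{Realizing a circuit with biases}

In a \emph{biased} game, a prescribed integer $h_i(t)\ge0$ is added to $s_i$ in (\ref{eq:payoff}). We realize any circuit at any integer \emph{level} $B\ge4$. Since $T$ is not an integer, we can choose $k\in\{2B+5,2B+6\}$ such that $Tk$ is not an integer. Put
\begin{equation}
\label{eq:M}
M=4k+12\le8B+36 .
\end{equation}

A register cooperates when its bit is 1. Gates defect, and each gets a new defecting neighbor, its \emph{anchor}. Each register $z$ gets a new cooperating neighbor, its \emph{reference}, which in turn gets a cooperating anchor. We allow each register one more neighbor, of arbitrary strategy, that earns less than 4. Table~\ref{tab} gives the biases and the resulting payoffs.

\begin{table}[h]
\begin{tabular}{l|l|l}
site&bias&payoff\\ \hline
anchor&$M$&$g\ge M$\\
register, not listening&$2k+4$&$2k+5\le g<M$\\
active gate&$k-1$&$g=T(k-1+\sigma)<2k+4$\\
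reference of $z$&$\lfloor Tk\rfloor-1$&$k\le g=\lfloor Tk\rfloor+\theta_z\le2k$\\
listening register&$B$&$B<g<k$\\
inactive gate&$0$&$g<6$
\end{tabular}
\caption{A circuit at level $B$. Here $\sigma\le3$ is the number of cooperating registers adjacent to the gate.}
\label{tab}
\end{table}

Gates and references follow their anchors, so none of these sites ever changes. A register that is not listening earns more than all its neighbors and keeps its bit. A listening register $z$ follows either its reference or its active gate. If the other registers of that gate all defect, the reference wins, because
\begin{equation}
T(k-1+\theta_z)\le Tk-1+\theta_z<\lfloor Tk\rfloor+\theta_z .
\end{equation}
Otherwise the gate wins, because $T(k+\theta_z)>\lfloor Tk\rfloor+\theta_z$. So $z$ receives the NOR, as required.

In every neighborhood the winning payoff exceeds 4. Consequently a bias may be supplied by real cooperating neighbors without changing the run, provided that every added neighbor earns less than 4.

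\subsection{Removing the time dependence}

Only registers and gates have time-dependent biases. Let $v$ be one of them, with bias $h(t)\le2k+4$. Replace this bias by $2k+4$ new unbiased neighbors of $v$, called \emph{wires}. Link the $i$th wire to a register, its \emph{driver}, in a separate circuit of its own, realized at a level $B'\ge M$.

A wire has two neighbors, so it earns less than 4. It thus disturbs neither $v$ nor the driver. Since the driver earns more than $B'$ and $v$ earns less than $M$, the wire always copies the driver. Let the wire start as a cooperator exactly when $h(0)\ge i$. It then suffices that the driver cooperate at time $t$ exactly when $h(t+1)\ge i$.

Realize the main circuit at level 4, so that $M\le68$. Its drivers must display prescribed sequences of period $2r$ that are constant on each pair of times $\{2j-1,2j\}$. For this we use a path of joined registers $z_1,\dots,z_r$, with driver $z_1$. The gate between $z_i$ and $z_{i+1}$ is active when $t+i$ is odd, and then both registers listen.

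In the variables $\theta_{z_i}+i\pmod2$, an active gate exchanges two bits. This is the odd--even transposition network \cite{Knuth}. Each bit travels back and forth along the path, pausing for one step at each end. It returns after $2r$ steps, and in each period it occupies $z_1$ during exactly one pair $\{2j-1,2j\}$. A suitable choice of the $r$ initial bits therefore produces any required sequence.

Realize these paths at level 68, so that $M\le580$. Their programs have period two, so their own drivers need only display sequences of period dividing two. For this we use two joined registers that always listen. They evolve by $(x,y)\mapsto(\neg y,\neg x)$, and the first displays $x,\neg y,x,\neg y,\dots$ This program is constant, and we realize it at level 580.

The result is a tree of $O(m)$ sites with constant biases. By (\ref{eq:M}), the bias plus the connectivity of each site is at most $K=5000$. Apart from the registers of the main circuit, every site follows a $\tau$-periodic sequence that does not depend on $w$. So (ii) and (iii) still hold.

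\subsection{Removing the biases}

To obtain the finite tree $F$, replace each unit of bias at a site $v$ by a cooperating neighbor. Link this neighbor to a cooperating hub of its own, which carries $10^4-1$ cooperating leaves. The hub earns $10^4>TK$, which is more than $v$ can earn, so all these sites cooperate forever. The new neighbors of $v$ earn at most 2, so the run is unchanged.

For (iv), let $\ell$ be a leaf of a hub. The site $x$ has two neighbors and earns less than 4. Hence $\ell$ always follows its hub, and the outside sees only a cooperator with payoff $1+\theta_x$.

For the Bethe lattice we use three rooted branches, in which every site has $\alpha-1$ children. All sites not mentioned defect.
\begin{itemize}
\item In a \emph{star}, the root, one of its children (the hub) and all children of the hub cooperate. Suppose that the parent of the root always defects and earns less than $\alpha$. The hub earns $\alpha$ and keeps all its neighbors. These earn 1, while their defecting children earn $T$. So nothing changes.
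\item In a \emph{defecting branch}, the root and one of its children (the guard) defect, and $K$ children of the guard are roots of stars. The guard earns $TK<\alpha$, so the stars persist. If the parent of the root has at most $K$ cooperating neighbors, the guard earns more than any cooperator adjacent to itself or to the root. So nothing changes, and the root earns at most $T$.
\item A \emph{cooperating branch} is a star in which the other $\alpha-2$ children of the root are roots of defecting branches. If the parent of the root has at most $K$ cooperating neighbors, it earns less than the hub. So nothing changes, and the root earns at most 2.
\end{itemize}
Replace the bias $h_v$ of each site $v$ by $h_v$ cooperating branches, and raise its connectivity to $\alpha$ with defecting branches. The graph is now the Bethe lattice. Each $v$ has at most $K$ cooperating neighbors, and its new neighbors earn less than 4. By induction on time, the branches never change and the run is preserved.

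Let $U$ be the smallest subtree containing the biased tree and the cooperators of the added branches. It has $O(m)$ sites and satisfies (i). The added cooperators only change the constant in (iii). This proves Theorem~\ref{th:univ}. \fin

\begin{thebibliography}{99}
\bibitem{Axelrod} R. Axelrod, \emph{The Evolution of Cooperation} (Basic Books, New York, 1984).
\bibitem{Szabo} G. Szab\'o and G. F\'ath, Phys. Rep. \textbf{446}, 97 (2007).
\bibitem{Nowak} M. A. Nowak and R. M. May, Nature \textbf{359}, 826 (1992).
\bibitem{DM} O. Dur\'an and R. Mulet, \emph{Evolutionary Prisoner's Dilemma in Random Graphs}, arXiv:cond-mat/0305353 (2003).
\bibitem{Grim} P. Grim, Theory and Decision \textbf{42}, 53 (1997).
\bibitem{ES} J. Epperlein and V. \v{S}v\'igler, \emph{On arbitrarily long periodic orbits of evolutionary games on graphs}, Discrete Contin. Dyn. Syst. B \textbf{23}, 1895 (2018).
\bibitem{CIJS} K. Chatterjee, R. Ibsen-Jensen, I. Jecker and J. Svoboda, \emph{Complexity of spatial games}, in FSTTCS 2022, LIPIcs \textbf{250}, 11:1 (2022).
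\bibitem{SM} J. Segovia-Martin, \emph{Topological traps in evolutionary games}, arXiv:2601.17821 (2026).
\bibitem{GO} E. Goles and J. Olivos, Discrete Math. \textbf{30}, 187 (1980).
\bibitem{CDF} J. Chellig, C. Durbac and N. Fountoulakis, \emph{Best response dynamics on random graphs}, arXiv:2011.12983 (2020).
\bibitem{Griffiths} R. B. Griffiths, Phys. Rev. Lett. \textbf{23}, 17 (1969).
\bibitem{FK} H. Flyvbjerg and N. J. Kj{\ae}r, J. Phys. A \textbf{21}, 1695 (1988).
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability} (Freeman, San Francisco, 1979).
\bibitem{Rogozin} B. A. Rogozin, Theory Probab. Appl. \textbf{6}, 94 (1961).
\bibitem{Nair} M. Nair, Amer. Math. Monthly \textbf{89}, 126 (1982).
\bibitem{Bollobas} B. Bollob\'as, \emph{Random Graphs}, 2nd ed. (Cambridge University Press, 2001).
\bibitem{AL} M. Aizenman and J. L. Lebowitz, J. Phys. A \textbf{21}, 3801 (1988).
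\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013).
\bibitem{Knuth} D. E. Knuth, \emph{The Art of Computer Programming}, Vol. 3 (Addison-Wesley, Reading, 1973).
\end{thebibliography}

\end{document}
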